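# Root Cause Analysis without the Graph: A Worst-Case Threshold at Logarithmically Many Faults in Sparse Noisy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause analysis (RCA) asks which mechanisms of a system changed between a normal and an anomalous regime. Lin et al. (2026) showed that the two distributions determine the answer without the causal graph when the root causes are non-nested and marginally shifted. We ask when finite samples determine it. We study fully observed networks of $d$ binary variables with in-degree at most $k$, conditional probabilities in $[\eta,1-\eta]$, and at most $s$ non-nested root causes, each shifted by at least $\varepsilon$. For fixed $k\ge20$, $\eta\le1/16$ and $\varepsilon\le1/4$, the worst-case number of samples per regime is polynomial in $d$ **if and only if $s=O(\log d)$**. With the graph, $O(\log d)$ samples suffice for any $s$. Above the threshold the failure is nearly total: in the worst case, no procedure can place even one root cause on a list of $d^{0.99}$ variables. The proof rests on a simulation theorem. Every efficiently computable mechanism with probabilities in $[3/8,5/8]$ can be implemented, with negligible error and quasi-polynomial overhead, by a sparse noisy network whose internal variables a second sparse noisy network can regenerate from the input and the output.

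## 1 Introduction

A fault in a production line or a cloud service spreads, so many variables look abnormal although few mechanisms have changed. Given the causal graph, one finds the faults by comparing the law of each variable given its parents across the two regimes. The graph is rarely available, and much recent work tries to do without it.

Lin et al. (2026) give this program a general foundation. If no root cause is an ancestor of another and each has a shifted marginal, then, under regularity conditions, the root causes are exactly the variables that shift both marginally and conditionally on their Markov boundary. Their result allows any number of simultaneous faults and concerns exact distributions. They leave finite-sample guarantees open. Behind that problem lies the main question about graph-free RCA: how much data does it take to replace the graph?

We study this question in a favorable setting. All variables are observed and binary, each has boundedly many parents, every mechanism is noisy, and every root cause shifts by a constant. Both distributions can then be learned in total variation from nearly linearly many samples. The two regimes also have a bounded likelihood ratio on every bounded set of variables. One might expect the missing graph to cost at most a polynomial factor. We show that its cost is exponential in the number of faults.

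Our contributions are the following. The first two are worst-case statements for fixed $k\ge20$, $\eta\le1/16$ and $\varepsilon\le1/4$, with $n$ samples from each regime.

- **Sample complexity.** Up to a factor $\log d$, graph-free RCA needs $e^{\Theta(s)}$ samples for $s$ between a constant and $e^{c\sqrt{\log d}}$. Polynomially many samples suffice exactly when $s=O(\log d)$.
- **From exact recovery to almost none.** Let $n$ be a fixed power of $d$. With at most $c\log d$ faults, all of them can be found. With $C\log d$ faults, no procedure can name one among $d^{0.99}$ guesses, or distinguish $C\log d$ faults from $d^{0.99}$ faults.
- **Reversible sparse simulation.** A mechanism with probabilities in $[3/8,5/8]$ and circuits of size $L^{O(1)}$ can be run both forward and backward by networks of in-degree $20$, with error $e^{-\Omega(L)}$ and $L^{O(\log L)}$ extra variables. This transfers indistinguishability from dense causal models to sparse noisy ones.

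## 2 Related Work

**Graph-Based RCA.** Budhathoki et al. (2021) and Li et al. (2022) locate changed mechanisms by comparing conditionals given known parents. This is the benchmark against which we measure graph-free methods.

**RCA Without Full Structural Knowledge.** Squires et al. (2020) and Ikram et al. (2022) find intervention targets by invariance tests under faithfulness conditions. Varici et al. (2021) obtain finite-sample guarantees for sparse changes in linear Gaussian models. Orchard et al. (2025) and Li et al. (2025) treat one root cause in polytrees and in linear models, respectively. Guo et al. (2026) prove consistency for several mean shifts under a non-cancellation condition. The closest work is Lin et al. (2026), whose rule has a linear counterpart in Schkoda and Janzing (2026). Our upper bound is a short finite-sample version of that rule, using a neighborhood search in the style of Bresler et al. (2008). The lower bound is our main contribution.

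**Statistical Limits.** Robins et al. (2003) and Uhler et al. (2013) show how near-violations of faithfulness obstruct causal discovery. In our model the root causes remain identifiable when faithfulness fails, so those arguments do not apply. Impossibility results for conditional testing (Shah and Peters, 2020; Lee et al., 2024) use unrestricted continuous distributions. Our distributions have $O(d)$ parameters and are learnable from $\widetilde O(d)$ samples (Canonne et al., 2017).

**Computation with Noisy Components.** Our construction borrows the multiplexing of von Neumann (1956), recursive amplification as in Valiant (1984), and the self-correcting expansions of Daubechies et al. (2006). Conditioning a process on its output is Doob's $h$-transform. The simulation theorem is loosely analogous to reversible computation (Bennett, 1973). The new ingredient is an iteration that passes the non-local part of each reversal back and forth between two networks until it is negligible.

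## 3 Problem Formulation

**Notation.** Let $X\in\{-1,1\}^d$. We describe a mechanism by its *bias* $b(z)$, the mean of its output given input $z$. The output equals $c$ with probability $p_b(c\mid z)=(1+cb(z))/2$. We write $\|\cdot\|$ for the supremum norm and $\mathrm{TV}$ for total variation distance. Logarithms are natural.

**Normal regime.** The normal law $P$ factorizes over an unknown DAG $G$ on $[d]$.

**Anomalous regime.** The anomalous law $Q$ factorizes over $G$ and has the same mechanisms as $P$ outside a set $T$ of root causes. An *instance* is a tuple $(G,T,P,Q)$ that satisfies the following conditions.

**Assumption 3.1 (Sparsity, noise and marginal detectability).**

1. Every variable has at most $k$ parents.
2. In both regimes, every mechanism has its probabilities in $[\eta,1-\eta]$, where $\eta>0$.
3. No member of $T$ is an ancestor of another.
4. Every $t\in T$ has marginal shift $|P(X_t=1)-Q(X_t=1)|\ge\varepsilon>0$.

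**Recovery objective.** An estimator may be randomized and may know the parameters. It receives $n$ independent samples from each regime. Let $n^*(d,s)$ be the least $n$ for which some estimator returns $T$ with probability at least $2/3$ on every instance with $|T|\le s$.

Lin et al. also assume faithfulness and a shifted outcome downstream of all root causes. Our upper bound needs neither, and our lower bounds for recovery and shortlisting hold with both.

## 4 Method and Results

Subsection 4.1 gives the upper bound and Subsection 4.2 the lower bound. Subsection 4.3 presents the simulation theorem on which the lower bound rests.

### 4.1 Root-Cause Recovery with Few Faults

Suppose that $|T|\le s$ and that out-degrees are at most $\Delta$, where $\Delta=d$ is allowed. Put $v=(k+1)\min\{s,\Delta+1\}$. For $S\subseteq[d]\setminus\{j\}$ define

$$
\ell_j^S(x)=\operatorname{logit}Q(X_j=1\mid x_S)-\operatorname{logit}P(X_j=1\mid x_S),
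$$

and let $\hat\ell_j^S$ be its plug-in estimate. Call $S$ *stable for $j$* if $|S|\le v$ and $\|\hat\ell_j^{S\cup S'}-\hat\ell_j^S\|\le\varepsilon$ for every $S'\subseteq[d]\setminus\{j\}$ with $|S'|\le v$.

For each $j$, the estimator picks any stable set $S$. It reports $j$ if the empirical marginal shift of $X_j$ exceeds $\varepsilon/2$ and $\|\hat\ell_j^S\|>2\varepsilon$.

**Proposition 4.1 (Recovery).** *Under Assumption 3.1, this estimator returns $T$ with probability at least $1-\alpha$ whenever*

$$
n\ge C\,\varepsilon^{-2}\eta^{-(2v+1)}\bigl(v\log(2d)+\log(1/\alpha)\bigr),
$$

*where $C$ is an absolute constant. If $G$ is known, the same sample size with $v=k+1$ suffices for any number of root causes.*

*Proof sketch.* Two sets capture the full conditional shift of $X_j$: its Markov boundary, and the root causes together with their parents. The smaller one is stable, and every stable set gives nearly the same shift. The rule of Lin et al. then applies with a margin. Appendix A.1 has the details.

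Thus $O(\log d)$ samples suffice if the graph is known, if out-degrees are bounded, or if the number of faults is bounded.

### 4.2 Indistinguishable Explanations with Many Faults

Can the exponential dependence on $s$ be removed? Our main theorem shows that no method can remove it.

**Theorem 4.2 (Disjoint indistinguishable root-cause sets).** *There are absolute constants $A$ and $s_0$ such that the following holds. Let $s\ge s_0$ and suppose that*

$$
M:=\bigl\lfloor\min\{d\,e^{-A\log^2s},\,e^{s/64}\}\bigr\rfloor\ge2 .
$$

*Then there are instances $(G_i,T_i,P_i,Q_i)$, $i=0,\dots,M$, on the same $d$ variables, with $k=20$, $\eta=1/16$ and $\varepsilon=1/4$, such that:*

1. *The sets $T_1,\dots,T_M$ are pairwise disjoint and have size $s$, and $T_0$ is their union.*
2. *For every $i$, both $\mathrm{TV}(P_i,P_0)$ and $\mathrm{TV}(Q_i,Q_0)$ are at most $e^{-s/70}$.*
3. *For $i\ge1$, $P_i$ is faithful to $G_i$. One fixed variable $Y$ is a descendant of every member of $T_i$ and has marginal shift at least $1/5$.*

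**Corollary 4.3 (The threshold).** *Fix $k\ge20$, $\eta\le1/16$ and $\varepsilon\le1/4$. There are constants $c,C>0$ with the following properties.*

*(a) If $C\le s\le e^{c\sqrt{\log d}}$, then*

$$
e^{cs}\le n^*(d,s)\le e^{Cs}\log d .
$$

*For any sequence $s=s(d)$, the sample complexity $n^*(d,s)$ is polynomially bounded if and only if $s=O(\log d)$.*

*(b) Fix $a>0$ and $0<\gamma<1$, let $n=\lceil d^a\rceil$, and let $d\to\infty$. If $s\le ca\log d$, then $T$ can be recovered with probability $1-o(1)$. If $s=\lceil70(a+1)\log d\rceil$, then for every procedure that lists at most $d^{1-\gamma}$ variables there is an instance with $s$ root causes on which the list misses all of them with probability $1-o(1)$.*

*(c) For the same $n$ and the latter $s$, every test between $|T|\le s$ and $|T|\ge d^{1-\gamma}$ has worst-case error at least $1/2-o(1)$.*

*Proof sketch.* Take $M$ groups of $s$ variables. In explanation $i$, group $i$ contains the faults. Its majority reveals the regime with error $e^{-\Omega(s)}$. The neighboring groups read that majority and imitate faulty variables, their neighbors do the same, and so on. All $M$ explanations give nearly the same two distributions.

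This example has in-degree $s$, and the difficulty is to make it sparse. One can compute each majority with a noisy circuit, but all gates of that circuit are then observed. A rival explanation must generate those gates too, including the correlation between their noise and the output, although in the rival the output comes first. The next theorem shows how to do this. Appendix A.4 completes the proof.

### 4.3 Reversible Simulation by Sparse Noisy Networks

A *conditional network* generates new variables in sequence, each from the given inputs and the earlier variables. A mechanism is *simple* if it has at most $20$ inputs and $\|b\|\le7/8$.

**Definition 4.4.** A *realization* of a mechanism $b$ with error $\delta$ consists of auxiliary variables $w$ and two conditional networks. The forward network $F(w,c\mid z)$ generates $w$ and $c$ from $z$. The backward network $B(w\mid z,c)$ generates $w$ from $z$ and $c$. They must satisfy

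$$
\mathrm{TV}\bigl(F(w,c\mid z),\;p_b(c\mid z)B(w\mid z,c)\bigr)\le\delta\qquad\text{for every }z.
$$

The two networks may order $w$ differently. The *size* of the realization is the number of auxiliary variables. It is *simple* if every mechanism in both networks is simple.

For an integer $L$, the *complexity* of $b$ is the least size of a NAND circuit that outputs, in binary, a number within $e^{-L}$ of $b(z)$. We count the gates and the inputs read, and take the size to be at least one.

**Theorem 4.5 (Reversible sparse simulation).** *There is an absolute constant $A_0$ such that, for all sufficiently large $L$, every mechanism with $\|b\|\le1/4$ and complexity $\Lambda$ has a simple realization of size at most $\Lambda e^{A_0\log^2L}$ and error at most $\Lambda e^{A_0\log^2L-L}$.*

*Proof sketch.* We build a sparse forward network and obtain the backward network from Bayes' rule. Some backward mechanisms are dense, but they are closer to local functions than $b$ was. We realize these in turn. Their forward networks go into $B$, and their backward networks are appended to $F$.

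The number of dense mechanisms grows by a factor $L^{O(1)}$ per round, so convergence must be very fast. In a first phase, averaging reduces the distance $\xi$ from a local function by a constant factor per round. Once $\xi\le L^{-20}$, we use linear mechanisms, whose reversal is local to first order. Then $\xi$ drops to $\xi^{5/4}$ in each round. Both phases take $O(\log L)$ rounds. Appendices A.2 and A.3 give the full proof.

## 5 Conclusions

Non-nested, marginally shifted root causes are identifiable without the graph however many there are. With polynomially many samples from each regime, this guarantee survives only up to logarithmically many faults, even for binary networks with in-degree $20$, constant noise and constant shifts. A guarantee for more faults needs an additional assumption, such as bounded out-degree or knowledge of the graph.

**Limitations and Future Work.** The lower bound is worst-case. Its instances are finely tuned, contain very weak edges, and involve large constants. It does not cover in-degree below $20$ or an exactly known normal law. The bounds match only up to constants in the exponent, and only for $s\le e^{c\sqrt{\log d}}$. A polynomial-size version of Theorem 4.5 would widen that range. Finally, the estimator of Proposition 4.1 searches $d^{O(v)}$ sets, so the threshold concerns samples and not running time.

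## A Theoretical Analysis

### A.1 Proof of Proposition 4.1

**Population margins.** Let $\ell_j=\ell_j^{[d]\setminus\{j\}}$ and $r=Q/P$. The function $r$ is the product of the mechanism ratios at the root causes, and $\ell_j$ is the change in $\log r$ when $x_j$ goes from $-1$ to $1$.

If $j\notin T$ has a nonzero marginal shift, it descends from a root cause. By acyclicity and non-nestedness it is not a parent of one, so $\ell_j=0$.

If $j\in T$, then $x_j$ occurs only in its own factor of $r$, and its parents have the same law in both regimes. Its two mechanisms therefore differ in probability by at least $\varepsilon$ at some parent value. The logit has derivative at least $4$, so $\|\ell_j\|\ge4\varepsilon$.

Suppose that $S\supseteq(T\cup\mathrm{Pa}(T))\setminus\{j\}$. Then $r$ equals the ratio of the marginals on $S\cup\{j\}$, so $\ell_j^S=\ell_j$. The last identity also holds if $S$ contains the parents, children and spouses of $j$. Hence there is a set $S_j^*$ of size at most $v$ all of whose supersets $S$ satisfy $\ell_j^S=\ell_j$.

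**Estimation.** Revealing variables in topological order shows that any assignment to $m$ variables has probability at least $\eta^m$. There are at most $(2d+1)^{2v+1}$ assignments to at most $2v+1$ variables. By the multiplicative Chernoff bound, with probability at least $1-\alpha$ all their empirical frequencies in both regimes are correct within a factor $e^{\varepsilon/10}$.

On this event every $\hat\ell_j^S$ used has error at most $0.4\varepsilon$, and every empirical marginal shift has error below $\varepsilon/2$. Thus $S_j^*$ is stable. For any stable $S$, taking $S'=S_j^*$ gives $\|\hat\ell_j^S-\ell_j\|\le1.4\varepsilon$. The estimator therefore returns $T$.

If $G$ is known, use $S=\mathrm{Pa}(j)$. Then $\|\ell_j^S\|$ is zero outside $T$ and at least $4\varepsilon$ on $T$, and the same concentration argument applies. ∎

### A.2 Precise Computation with Noisy Variables

From now on $L$ is large, and $O(\cdot)$ hides absolute constants. A mechanism is *elementary* if it has at most three inputs and $\|b\|\le3/4$. We set $\operatorname{sign}(0)=1$.

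**Readers.** Let $S=a_0+\sum_{i=1}^Na_ix_i$ with $N\ge1$ and all $|a_i|\le1$. Pad the terms with zeros to obtain $2^h\le2(N+1)$ values, and put them at the leaves of a complete binary tree. Each internal node is a new variable whose bias is one quarter of the sum of the two values below it. Given $x$, the top variable has mean $\kappa S$, where $\kappa=4^{-h}$. This mean lies in $[-1/2,1/2]$.

Take $3^J$ disjoint copies of this tree and combine their outputs in a ternary tree of depth $J$. Each new variable has bias

$$
\tfrac34\operatorname{maj}(x,x',x'')=\tfrac38(x+x'+x''-xx'x'').
$$

We call the result a *reader of depth $J$* for $S$. Its mechanisms are elementary, and its output has conditional mean

$$
g^J(\kappa S),\qquad g(y)=\tfrac38(3y-y^3), \tag{1}
$$

where $g^J$ is the $J$-fold iterate.

On $[-1,1]$ the map $g$ is odd, increasing and $\frac98$-Lipschitz. It satisfies $g(y)\ge\frac{33}{32}y$ on $[0,\frac12]$, and $g(0.6)<0.6$. Consequently,

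$$
0<y_0\le y\le\tfrac12\ \text{ and }\ J\ge33\log(1/y_0)\quad\Longrightarrow\quad g^J(y)\in[0.5,0.6]. \tag{2}
$$

We always have $N=O(L^2)$ and $J=O(\log L)$, so a reader has $L^{O(1)}$ variables.

**Lemma A.1 (A linear form with a prescribed value).** *Suppose that a circuit of size $\Lambda$ maps $z$ to a number $\theta(z)\in[-1,1]$ with $O(L)$ binary digits. Then there is a conditional network with input $z$, elementary mechanisms and at most $\Lambda L^{O(1)}$ variables $u$, together with a linear form $S(u)$ in $800L^2$ of them with coefficients in $[0,1]$, such that for every $z$,*

$$
\Pr\bigl(|S(u)-\theta(z)|>e^{-L}\bigr)\le\Lambda L^{O(1)}e^{-L}.
$$

*Proof.* A *bundle* consists of $200L$ variables. It *carries* a bit $\sigma\in\{-1,1\}$ if $\sigma$ times its average lies in $[0.4,0.7]$. Suppose its variables are conditionally independent given the past, and $\sigma$ times each mean lies in $[0.5,0.6]$. By Hoeffding's inequality it then carries $\sigma$ except with probability $2e^{-L}$.

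We use two operations.

- To obtain a bundle carrying the actual value of an existing variable $x$, create $200L$ variables with bias $x/2$. Constants are handled in the same way.
- Suppose two bundles with averages $\bar x,\bar x'$ carry two bits, with $1$ meaning true. The form $\frac12-\bar x-\bar x'$ has absolute value at least $0.2$, and its sign is the NAND of the bits. By (2), the outputs of $200L$ disjoint readers of depth $O(\log L)$ for this form give a bundle carrying that sign.

We can therefore simulate any circuit, including one whose inputs are variables created earlier in the simulation. Each input or gate costs $L^{O(1)}$ variables and adds at most $2e^{-L}$ to the failure probability.

First compute $\rho_0=\theta(z)$. For $l=0,\dots,4L-1$, produce a new bundle carrying $\operatorname{sign}(\rho_l)$, and let $\bar u_l$ be its actual average. Feed its individual variables back in as circuit inputs and compute

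$$
\rho_{l+1}=\tfrac43(\rho_l-\bar u_l)
$$

exactly. These are rationals with $O(L)$ digits, so $L^{O(1)}$ further gates suffice.

Assume that no operation fails. If $|\rho_l|\le1$, then $|\rho_l-\bar u_l|\le0.7$, and so $|\rho_{l+1}|\le1$. The form $S=\sum_l(3/4)^l\bar u_l$ thus satisfies

$$
|\theta(z)-S|=(3/4)^{4L}|\rho_{4L}|\le e^{-L}.
$$

A union bound over the operations finishes the proof. ∎

Below, $\kappa$ is the constant of a reader for this form. It depends only on $L$ and satisfies $\kappa\le1/4$ and $1/\kappa=O(L^4)$.

### A.3 Proof of Theorem 4.5

**Lemma A.2 (Substitution).** *Let $(F',B')$ realize $b'$ with error $\delta'$, using fresh auxiliary variables.*

*(a) Suppose a network or conditional network uses the mechanism $b'$. Replacing it by $F'$ gives a law within $\delta'$ of the law obtained by keeping $b'$ and running $B'$ at the end.*

*(b) Suppose $(F,B)$ realizes $b$ with error $\delta$, and $B$ uses $b'$. Replace that mechanism by $F'$, and append $B'$ to $F$. The resulting pair realizes $b$ with error $\delta+\delta'$.*

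*Proof.* No other mechanism reads the fresh variables. In (a) we may therefore run $B'$ immediately after $b'$ without changing the law. The two processes then differ in one step, whose conditional laws are within $\delta'$ for every history.

In (b), the new forward law $FB'$ is within $\delta$ of $p_bBB'$. By (a), this is within $\delta'$ of $p_b$ times the new backward law. ∎

**Lemma A.3 (One round).** *Let $b$ have complexity $\Lambda$. Let $b^0$ have at most six inputs and satisfy $\|b-b^0\|\le\xi$, where $\xi>0$. Choose one of the settings*

$$
\text{(I)}\ \ (K,J,\beta)=\bigl(17,\lceil33\log(1/\kappa)\rceil,2\xi\bigr),\qquad
\text{(II)}\ \ (K,J,\beta)=(1,0,\xi/\kappa),
$$

*and suppose that $\|b^0\|+\beta\le7/8$. For an absolute constant $A_1$, the mechanism $b$ has a realization of size at most $\Lambda L^{A_1}$ and error at most $\Lambda L^{A_1}e^{-L}$ with the following properties.*

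1. *In $F$, all auxiliary mechanisms are elementary. The output $c$ has bias at most $7/8$ in absolute value, and reads only the inputs of $b^0$ and $K$ auxiliary variables.*
2. *In $B$, all mechanisms are elementary apart from at most $L^{A_1}$ exceptions. Each exception has complexity at most $L^{A_1}$ and the form*

$$
b_j=y_j+\frac{c\,\tau_j(1-y_j^2)}{1+c\,m_j}. \tag{3}
$$

*Here $y_j$ is elementary, and the functions $\tau_j,m_j$ satisfy $|\tau_j|\le\beta/K$ and $|m_j-b^0|\le\beta$ at every input. In setting (II), $\tau_j$ is constant and $y_j$ has at most two inputs.*

*Proof.* **Forward network.** Put $\Psi_z(\theta)=b^0(z)+\beta g^J(\kappa\theta)$. This function is increasing and $L^{O(1)}$-Lipschitz for $|\theta|\le1/\kappa$. In both settings $\beta g^J(\kappa)\ge\xi$, so $\Psi_z(-1)\le b(z)\le\Psi_z(1)$.

Perform $2L$ steps of bisection, with comparisons accurate to $O(e^{-L})$. This gives a circuit of size $\Lambda+L^{O(1)}$ that computes $\theta(z)\in[-1,1]$ with

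$$
|\Psi_z(\theta(z))-b(z)|\le L^{O(1)}e^{-L}.
$$

The number $\beta$ and the table of $b^0$ are stored to $O(L)$ digits.

Generate $u$ by Lemma A.1. Then generate $K$ disjoint readers of depth $J$ for $S(u)$. Write $x$ for all reader variables and $o_1,\dots,o_K$ for their outputs. Finally give $c$ the bias

$$
b^0(z)+\frac\beta K\sum_{i=1}^Ko_i .
$$

This proves property 1. By (1), $\mathbb E_F[c\mid z,u]=\Psi_z(S(u))$.

**Backward network.** Set

$$
B(u,x\mid z,c)=F(u\mid z)\,F(x\mid z,u,c).
$$

Thus $u$ is generated exactly as in $F$, ignoring $c$. The laws $F$ and $p_bB$ differ only in the conditional law of $c$ given $(z,u)$. Their distance is

$$
\tfrac12\,\mathbb E\bigl|\Psi_z(S(u))-b(z)\bigr|\le\Lambda L^{O(1)}e^{-L}.
$$

We generate $x$ in its forward order. The reader variables are the exceptions. For one such variable $x_j$, let $y_j$ be its forward bias. Let $m_j$ be the forward mean of $c$ given $z$, $u$ and the earlier reader variables. Since $x_j$ is binary, revealing it changes this mean to $m_j+\tau_j(x_j-y_j)$, where $\tau_j$ is a function of the past. By Bayes' rule, the backward probability of $x_j$ is

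$$
\frac{1+x_jy_j}{2}\cdot\frac{1+c\,m_j+c\,\tau_j(x_j-y_j)}{1+c\,m_j}.
$$

Its mean is (3).

The formula for the bias of $c$ gives $|m_j-b^0|\le\beta$. Flipping $x_j$ affects the conditional mean of only one output $o_i$, and by at most $2$. Hence $|\tau_j|\le\beta/K$. In setting (II) the reader is a linear binary tree, so $\tau_j=\beta4^{-q}$, where $q$ is the distance from $j$ to the top. These statements hold for every $u$, including values on which Lemma A.1 fails.

**Complexity of the exceptions.** Given $u$ and an initial segment of $x$, the inputs of each unrevealed reader variable are independent, because they lie in disjoint subtrees. All reader biases are multilinear. We can therefore compute $m_j$ and $\tau_j$ by propagating means up the trees.

The trees have size $L^{O(1)}$ and depth $O(\log L)$, and the denominator in (3) is at least $1/8$. Arithmetic with $O(L)$ digits thus evaluates $b_j$ within $e^{-L}$ using $L^{O(1)}$ gates. This computation reads only $c$, the reader variables, the $800L^2$ variables in $S$, and the inputs of $b^0$. It does not use the circuit for $b$, so its size does not depend on $\Lambda$. ∎

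*Proof of Theorem 4.5.* We apply Lemma A.3 to $b$, then to each exception, and so on. Distances between mechanisms are in supremum norm.

**First round.** Use setting (I) with $b^0=0$ and $\xi=1/4$. Then $\beta=1/2$, $|m_j|\le1/2$ and $|\tau_j|\le1/34$. By (3), each exception is within $1/17$ of an elementary mechanism.

**First phase.** Suppose a mechanism is within $\xi\le1/16$ of an elementary mechanism $b^0$. Then $\|b^0\|+2\xi\le7/8$, so setting (I) applies. The output has at most $3+17=20$ parents. Each exception satisfies

$$
\|b_j-y_j\|\le8\cdot\frac{2\xi}{17}=\frac{16}{17}\,\xi .
$$

After $O(\log L)$ rounds, every pending mechanism is within $L^{-20}$ of an elementary one.

**Second phase.** Say that a mechanism has *level* $\xi$ if it is within $\xi$ of a function $b^0$ with at most six inputs, and within $\sqrt\xi$ of an elementary mechanism $b^1$. The mechanisms left by the first phase have level $L^{-20}$.

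Take a mechanism of level $\xi\le L^{-20}$ and use setting (II). For large $L$,

$$
96\beta\le L^5\xi\le\xi^{3/4},\qquad \|b^0-b^1\|+\beta\le3\sqrt\xi\le\tfrac18 .
$$

So $\|b^0\|+\beta\le7/8$, and the lemma applies. The output has at most seven parents, and $|m_j-b^1|\le3\sqrt\xi$. For each exception define

$$
b_j^0=y_j+\frac{c\,\tau_j(1-y_j^2)}{1+c\,b^1}.
$$

Because $\tau_j$ is constant, this function has at most $2+1+3=6$ inputs. Using $b^1$ in the denominator is what keeps that number from growing. Since $1+cm_j\ge1/8$ and $1+cb^1\ge1/4$,

$$
\|b_j-b_j^0\|\le32\beta\cdot3\sqrt\xi\le\xi^{5/4},\qquad \|b_j-y_j\|\le8\beta\le\xi^{5/8}.
$$

Every exception therefore has level $\xi^{5/4}$. After $O(\log L)$ rounds, the level is at most $e^{-L}$.

**Termination.** A mechanism of level $\xi\le e^{-L}$ is realized by its approximation $b^0$, with no auxiliary variables and error at most $e^{-L}$. This realization is simple, because $\|b^0\|\le3/4+2\sqrt\xi\le7/8$.

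The recursion tree has depth $O(\log L)$ and branching at most $L^{A_1}$, so it has $e^{O(\log^2L)}$ nodes. Every mechanism other than the first has complexity at most $L^{A_1}$. Apply Lemma A.2(b) from the leaves upward. Each forward network from Lemma A.3 is simple, and each exception is replaced using a simple realization. The final realization is therefore simple. Sizes and errors add, which gives the stated bounds. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Write $\sigma=-1$ for the normal regime and $\sigma=1$ for the anomalous regime.

**Dense networks.** Take disjoint groups $T_1,\dots,T_M$ of $s$ variables, and put $\mu_l=\operatorname{sign}\bigl(\sum_{t\in T_l}X_t\bigr)$. Under $D_0^\sigma$, all these variables are independent with bias $\sigma/4$. For $i\ge1$, define $D_i^\sigma$ as follows.

- The variables in $T_i$ have no parents and bias $\sigma/4$.
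- For $l>i$, each variable in $T_l$ has bias $\mu_{l-1}/4$.
- For $l<i$, each variable in $T_l$ has bias $\mu_{l+1}/4$.

The mass functions $D_i^\sigma$ and $D_0^\sigma$ agree wherever all $\mu_l$ equal $\sigma$. Hoeffding's inequality gives

$$
\mathrm{TV}(D_i^\sigma,D_0^\sigma)\le Me^{-s/32}\le e^{-s/64}. \tag{4}
$$

**Sparse networks.** Each variable has at most two possible dense mechanisms, one for each neighboring group. Each has complexity $s^{O(1)}$. Apply Theorem 4.5 with $L=s$ to all of them, using disjoint auxiliary variables. Each realization has size $e^{O(\log^2s)}$ and error $\delta\le e^{O(\log^2s)-s}$.

To build instance $i$, replace every dense mechanism that $D_i^\sigma$ uses by its forward network. Then append the backward networks of all the other dense mechanisms. Instance $0$ has only backward networks.

All instances now have the same variables and simple mechanisms. In instance $i$, only the mechanisms of $T_i$ depend on $\sigma$, where $T_0$ is the union of the groups. These variables have no parents and have marginal shift $1/4$. Hence Assumption 3.1 holds with $k=20$, $\eta=1/16$ and $\varepsilon=1/4$.

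Let $\mathcal B$ be the product of all backward kernels. Instance $0$ has law $D_0^\sigma\mathcal B$. By Lemma A.2(a), the law of instance $i$ is within $Ms\delta$ of $D_i^\sigma\mathcal B$. By (4), the two instances are within $2e^{-s/64}$ in each regime when $s$ is large.

**Outcome.** Append to every instance one more copy of the forward network for the bias $\mu_1/4$, and call its output $Y$. This leaves the distances unchanged. The marginal shift of $Y$ is $1/4-o(1)$ as $s\to\infty$.

Flipping any one input of a majority mechanism changes its output probability by $1/4$ for some value of the other inputs. Since $2\delta<1/4$, the forward network must contain a directed path from each input to the output. For $i\ge1$, every member of $T_i$ is thus an ancestor of $Y$, through $T_{i-1},\dots,T_1$.

We have used at most $Me^{A\log^2s}\le d$ variables for a suitable constant $A$. Add isolated fair coins to reach $d$.

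**Faithfulness.** For a fixed DAG on discrete variables, the tables that give an unfaithful distribution form a set of Lebesgue measure zero (Meek, 1995). For $i\ge1$, consider the normal-regime tables with all biases in $[-7/8,7/8]$ and root-cause biases at most $-1/4$. They form a full-dimensional box containing our tables, so the box has faithful points arbitrarily close to ours.

Move to such a point, changing the mechanisms outside $T_i$ identically in both regimes. Assumption 3.1 is preserved. If the move is small enough and $s$ is large, the shift of $Y$ stays above $1/5$ and the distances stay below $3e^{-s/64}\le e^{-s/70}$. ∎

*Proof of Corollary 4.3.* The instances of Theorem 4.2 satisfy Assumption 3.1 for all the stated parameters. With $n$ samples per regime, the data from instance $i$ are within $2ne^{-s/70}$ in total variation of the data from instance $0$.

A list $\widehat T$ of at most $m$ variables meets at most $m$ of the disjoint sets $T_1,\dots,T_M$. Comparing each instance with instance $0$ gives

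$$
\frac1M\sum_{i=1}^M\Pr\nolimits_i\bigl(\widehat T\cap T_i\ne\varnothing\bigr)\le\frac mM+2ne^{-s/70}. \tag{5}
$$

By the same argument, the average probability of exact recovery is at most $1/M+2ne^{-s/70}$.

(a) In the stated range $M\ge2$. Success probability $2/3$ therefore requires $n\ge e^{s/70}/12$. The upper bound is Proposition 4.1. It holds for every $s$ and is polynomial when $s=O(\log d)$. If $s/\log d$ is unbounded, apply the lower bound with $\min\{s,\lfloor\log^2d\rfloor\}$ faults. Since $n^*$ is nondecreasing in $s$, it is not polynomially bounded.

(b) If $c$ is small and $s\le ca\log d$, then $\eta^{-(2v+1)}=O(d^{a/2})$. Proposition 4.1 applies with $\alpha=1/d$. If $s=\lceil70(a+1)\log d\rceil$, then $M=d\,e^{-O((\log\log d)^2)}$ and $2ne^{-s/70}\le4/d$. For $m=d^{1-\gamma}$, the right side of (5) tends to zero.

(c) Instance $1$ has $s$ root causes, and instance $0$ has $Ms\ge d^{1-\gamma}$ for large $d$. Their data are within $4/d$ in total variation, so the two error probabilities of any test sum to at least $1-4/d$. ∎
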